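\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Minty}{Minty}
\DeclareMathOperator{\Dem}{Dem}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Polynomial-Time Imitation from Single Plays:\\
The Inverse Equilibrium Problem in\\ Well-Conditioned Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse equilibrium methods predict how players with an unknown linear utility will act in one game from how they acted in others. When each game is played only once and equilibrium play is mixed, the regret of the players' strategy cannot be read off the data, and fitting the utility to the outcomes is a non-convex problem.

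We give a polynomial-time algorithm for this task in smooth monotone games, which include all two-player zero-sum games. It sees one outcome per game and no payoffs. Suppose the players are in equilibrium in $T$ such games, chosen arbitrarily, each with a unique equilibrium and condition number at most $\kappa$. Then the expected average $\ell_1$ error in predicting the equilibrium is $O(\kappa^2N^2\sqrt n\,T^{-1/4})$, for $N$ players, $n$ actions in total, and features and weights in the unit ball of any dimension. The exponent $1/4$ is optimal for a dimension-free bound. For zero-sum games with Gaussian-perturbed features, no conditioning assumption is needed. If learning with errors is hard, then in the worst case neither monotonicity nor conditioning can be dropped.
\end{abstract}

\section{Introduction}

Strategic situations seldom repeat. A market, a road network or a negotiation offers different terms each time, and an observer often sees a single outcome before the terms change. To predict behavior in these settings, one must learn from many games that were each played once.

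For a single agent whose utility is linear in known features, this task is well understood. A learner that matches the expected features of the demonstrations performs as well as the demonstrator under every such utility, and can do so efficiently~\cite{abbeel,syed}. The utility never has to be identified.

Waugh, Ziebart and Bagnell~\cite{waugh} carried this program over to games by putting regret in the place of utility. In a fixed two-player constant-sum game, their method turns demonstrations of a Nash equilibrium into a Nash equilibrium. Their larger goal was to predict play in unseen games from one outcome per observed game, and there the guarantee is weaker. It controls the regret of deviations from a fixed list, \emph{averaged over the games}. A deviation's gains in one game can cancel its losses in another, so the prediction need not be near equilibrium in either. They close by asking for new notions of deviation suited to games whose players and actions differ.

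One obstacle is mixed play. No single outcome of matching pennies is close to an equilibrium, so the regret of an observed outcome says little about the regret of the strategy behind it. One could instead search for the utility whose equilibria best fit the outcomes. But equilibria depend on the utility nonlinearly and discontinuously, and an exhaustive search takes time exponential in the number of features.

In this article, we avoid that search in monotone games. The deviation that we use is the one the players would make if they started at our prediction and took a small step toward better actions. Its effect on their payoffs is \emph{quadratic} in the unknown weights, and therefore linear in a tensor product of the features. We prove that any predictor that matches these second-order features, along with two simpler ones, must be close to equilibrium game by game, provided the games are well conditioned. Matching them requires only multiplicative weights and vector addition.

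The games may be chosen by an adversary, and their players and actions may change. We assume nothing about identifiability or coverage, and we need neither logit noise nor strong monotonicity. The guarantee holds at once for all utilities that make the games monotone, and degrades with the square root of the demonstrators' regret. As a consequence, exact Nash play in smoothed zero-sum games can be learned from single plays in polynomial time. To our knowledge, no earlier method achieves this. The algorithm predicts behavior and does not output a utility function.

We first place the result in the literature. We then derive the inequalities needed in a single game, give the algorithm, and examine its statistical and computational limits.

\section{Related Work}

Three communities have studied versions of this problem. They differ mainly in what the observer is assumed to see.

In inverse optimization and inverse game theory, the observer typically sees the equilibrium itself, and the equilibrium conditions are then convex in the utility~\cite{bertsimas,kuleshov}. Aswani, Shen and Siddiq show that with noisy observations the usual convex losses are inconsistent, and that fitting the solutions directly is NP-hard~\cite{aswani}. Feik, Pinson and Paccagnan give a more robust convex loss, which bounds prediction error under strong monotonicity~\cite{feik}. Zero-sum matrix games are not strongly monotone. Barbara et al.\ find optimal rates for estimating the feasible payoffs from sampled actions, using many plays of one game~\cite{barbara}. Other recent methods observe costs or best responses~\cite{bemporad}, or reactions to the learner's recommendations~\cite{alanqary}.

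In econometrics and behavioral modeling, best responses are usually smoothed by noise. Nested pseudo-likelihood compares the observed actions with those of the currently fitted equilibrium~\cite{npl}, and our first-order features make a similar comparison. Ling, Fang and Kolter fit parameterized zero-sum games by gradient descent through the logit equilibrium, with no global guarantee~\cite{ling}. Liao et al.\ obtain guarantees for logit play by estimating action frequencies from repeated observations~\cite{liao}.

In imitation learning, Joshi et al.\ show that a small reward class suffices to imitate a single agent in new contexts~\cite{joshi}. Tang et al.\ show that matching values does not match regrets in Markov games~\cite{tang}. Our algorithm uses forecasting tools from this community. Its two loops are the scheme of Farina and Perdomo~\cite{farina}, which descends from approachability~\cite{blackwell} and defensive forecasting~\cite{vovk}. Learning a non-convex model by driving residual correlations to zero is also the idea of the GLM-tron~\cite{kakade}.

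Our contribution is the choice of what to match, and the proof that matching it forces equilibrium. Lemma~\ref{lem:look} is an infinitesimal relative of the inequality behind the extragradient method~\cite{korpelevich}. Similar Jacobian terms have been used to solve \emph{known} games~\cite{balduzzi}. We use them as a statistical test for an unknown one.

\section{Preliminaries}

\subsection*{Notation}

Features lie in a real Hilbert space $V$ with inner product $\inner\cdot\cdot$ and norm $\norm\cdot$. The space $V\otimes V$ has $\inner{x\otimes y}{x'\otimes y'}=\inner x{x'}\inner y{y'}$. For $V=\R^K$ it is the space of $K\times K$ matrices. A dot denotes the inner product of vectors indexed by actions, and $\partial_v$ the derivative in direction $v$. Running times of our algorithms count arithmetic operations.

\subsection*{Game Theory}

A game has at most $N$ players, with disjoint action sets $A_i$ and at most $n$ actions in total, where $n\ge2$. A \textbf{profile} is a point $p=(p_b)_b$ of $P=\prod_i\Delta_{A_i}$. An outcome is a vertex of $P$. We write $i(b)$ for the owner of action $b$, $e_b$ for its coordinate vector, and $p^{(i)}$ for $p$ with the coordinates outside $A_i$ set to zero. Any two profiles are within $2N$ in $\ell_1$.

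\begin{definition}
A \textbf{vector-valued game} $\Gamma$ gives each action $b$ a twice continuously differentiable feature function $u_b:P\to V$ such that, for all $p$ and all directions $v$ tangent to $P$,
\[
\norm{u_b(p)}\le1,\qquad \norm{\partial_vu_b(p)}\le\norm v_1,\qquad \norm{\partial_v^2u_b(p)}\le\norm v_1^2 .
\]
\end{definition}

The normal-form games of~\cite{waugh}, with outcome features of norm at most one, are of this kind. There $u_b(p)$ is the expected feature vector of playing $b$ against $p$, and the bounds follow from multilinearity. The definition also covers population games, in which $p^{(i)}$ describes a continuum of agents.

A \textbf{utility} is a vector $w\in V$ with $\norm w\le1$. It gives payoffs $U_b(p)=\inner{u_b(p)}w$, so
\begin{equation}\label{eq:lip}
\norm{U(p)}_\infty\le1,\qquad \norm{U(p)-U(q)}_\infty\le\norm{p-q}_1 .
\end{equation}
We suppress $w$ when it is fixed. The regret for the fixed deviation to $b$, and the players' total \textbf{regret}, are
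\[
r_b(p)=U_b(p)-U(p)\cdot p^{(i(b))},\qquad \Regret(p)=\max_{q\in P}U(p)\cdot(q-p).
\]
A profile with zero regret is a \textbf{Nash equilibrium}.

\begin{definition}
A game is \textbf{monotone} under $w$ if $(U(p)-U(q))\cdot(p-q)\le0$ for all $p,q\in P$.
\end{definition}

Two-player constant-sum games and constant-sum polymatrix games are monotone with equality. Nonatomic routing games with nondecreasing delays are also monotone~\cite{hofbauer}. A second measure of instability is the \textbf{Minty gap},
\[
\Minty(\sigma)=\max_{p\in P}U(p)\cdot(p-\sigma)\ge0 .
\]
In a monotone game $U(p)\cdot(p-\sigma)\le U(\sigma)\cdot(p-\sigma)$, so $\Minty(\sigma)\le\Regret(\sigma)$.

\begin{definition}
The \textbf{condition number} of a game under $w$ is the least $\kappa\ge1$ for which some equilibrium $p^*$ satisfies
\[
\norm{p-p^*}_1\le\kappa\Regret(p)\qquad\text{for all }p\in P.
\]
It is infinite if there is no such $\kappa$.
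\end{definition}

This is the error bound that governs linear convergence when the game is known~\cite{tseng,anagnostides}. A finite condition number implies that the equilibrium is unique. In the constant-sum games above the converse holds too, since regret is then convex and piecewise linear.

\section{Behavior Estimation in a Monotone Game}

Fix a game and a utility, and let $\sigma\in P$ be the marginals of the players' \textbf{true behavior}. One outcome gives an unbiased estimate of any linear function of $\sigma$. We therefore seek evidence that a candidate $p$ is wrong that is linear in $\sigma$. It should also have low degree in $w$, so that all utilities can be handled together.

\subsection{Rationality and Lookahead Features}

The obvious statistic is $U(p)\cdot(\sigma-p)$, the gain from deviating to the demonstrated actions. In a zero-sum game where $\sigma$ is a fully mixed equilibrium, however, it equals $U(\sigma)\cdot(\sigma-p)=0$ for \emph{every} $p$.

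We look one step ahead instead. The replicator dynamics move $p$ with velocity $v$, where $v_b=p_br_b(p)$. Define the \textbf{payoff variance} and the \textbf{payoff drift} by
\[
W(p)=\sum_bp_br_b(p)^2,\qquad \dot U(p)=\partial_vU(p).
\]
Since $v=\sum_cp_cU_c(p)\,(e_c-p^{(i(c))})$, the drift is quadratic in the utility.

\begin{definition}
The \textbf{lookahead features} of action $b$ are
\[
z_b(p)=\sum_cp_c\;\partial_{e_c-p^{(i(c))}}u_b(p)\otimes u_c(p)\in V\otimes V .
\]
\end{definition}

They do not depend on $w$, and they satisfy $\dot U_b(p)=\inner{z_b(p)}{w\otimes w}$ and $\norm{z_b(p)}\le2N$. The next inequality shows that the drift detects what the payoffs miss.

\begin{lemma}\label{lem:look}
In any game, for any utility and any $p,\sigma\in P$,
\[
W(p)\le8N^2\big[U(p)\cdot(\sigma-p)+\Minty(\sigma)\big]+2\,\dot U(p)\cdot(\sigma-p).
\]
\end{lemma}

This and all other omitted proofs are in the Appendix.

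Small variance means that the players are nearly indifferent among the actions that $p$ uses. Every pure profile has this property, so $p$ must also cover the actions that $\sigma$ uses. For $p$ with full support, define the \textbf{coverage ratio} and the \textbf{demonstrated regret} by
\[
\chi(p)=\sum_b\frac{\sigma_b}{p_b},\qquad \Dem(p)=\sum_b\sqrt{\sigma_b}\,|r_b(p)| .
\]
The coverage ratio is again linear in $\sigma$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Dem(p)\le\sqrt{\chi(p)\,W(p)} .
\end{equation}

\subsection{Deviations That Are Never Demonstrated}

Demonstrated regret ignores the actions that the players never take. In a well-conditioned monotone game, these actions need no separate treatment. Suppose $\kappa<\infty$, let $S$ be the support of $p^*$, and let $s_b=-r_b(p^*)\ge0$ be the slack of action $b$. We first show that every action is clearly in or clearly out. This is a quantitative form of a known link between error bounds and strict complementarity~\cite{ferris}.

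\begin{lemma}\label{lem:sep}
In a game with condition number $\kappa$, every $b\in S$ has $p^*_b\ge1/(4\kappa)$, and every $b\notin S$ has $s_b\ge1/\kappa$.
\end{lemma}

Let $F$ be the set of profiles supported in $S$, and put
\[
\varphi(p)=U(p)\cdot(p^*-p),\qquad \rho(p)=\max_{q\in F}U(p)\cdot(q-p).
\]
In a monotone game $0\le\varphi(p)\le\rho(p)$. Both quantities involve only deviations into $S$, and yet they locate the equilibrium.

\begin{lemma}\label{lem:local}
In a monotone game with condition number $\kappa$, every $p\in P$ satisfies
\[
\norm{p-p^*}_1\le2\kappa\,\rho(p)+8(N\kappa)^{3/2}\sqrt{\varphi(p)} .
\]
\end{lemma}

\section{Behavior Estimation in a Sequence of Games}

We now let the game change. In round $t=1,\dots,T$, the learner is shown a game $\Gamma_t$, which may depend arbitrarily on the past. It announces a \textbf{predicted behavior} $\hat\sigma_t\in P_t$ and then sees one outcome $a_t$. The true behavior is $\sigma_t=\E[a_t\mid\text{past},\Gamma_t]$. The players' actions may be correlated, and $a_t$ may in fact be any random point of $P_t$. No game need occur twice.

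\subsection{Matching the Features}

Let $\alpha=T^{-1/2}$. For profiles with all $p_b\ge\alpha/n$, we collect our three statistics in one feature vector,
\[
\psi_b(p)=\Big(\frac{\alpha}{np_b},\ u_b(p),\ \frac{z_b(p)}{2N}\Big)\in\R\oplus V\oplus(V\otimes V),\qquad\norm{\psi_b(p)}\le2 .
\]
Write $\psi(p)x=\sum_bx_b\psi_b(p)$. Algorithm~\ref{alg} keeps the accumulated feature mismatch $\Theta$. In each game it finds candidates whose average mismatch has almost no positive component along $\Theta$, whichever outcome occurs.

\begin{algorithm}[t]
\caption{Lookahead Feature Matching}\label{alg}
\begin{algorithmic}
\STATE $\Theta_0\leftarrow0$, \ $m\leftarrow\lceil T\ln n\rceil$, \ $\nu\leftarrow\sqrt{\ln n/(2m)}$
\FOR{$t=1,\dots,T$}
\STATE Receive $\Gamma_t$, and let $q^1$ be its uniform profile
\FOR{$k=1,\dots,m$}
\STATE $p_t^k\leftarrow(1-\alpha)q^k+\alpha q^1$
\STATE $G^k_b\leftarrow\inner{\Theta_{t-1}}{\psi_b(p_t^k)}/\norm{\Theta_{t-1}}$ for each action $b$, with $0/0=0$
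\STATE $q^{k+1}_b\propto q^k_b\exp(\nu G^k_b)$, normalized for each player
\ENDFOR
\STATE Predict $\hat\sigma_t\leftarrow\frac1m\sum_kp_t^k$, and observe $a_t$
\STATE $g_t\leftarrow\frac1m\sum_k\psi(p_t^k)(a_t-p_t^k)$, \ $\Theta_t\leftarrow\Theta_{t-1}+g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $V=\R^K$, an inner step takes $O(n^2K+nK^2)$ operations and one evaluation of the features and their first derivatives. There are $O(T^2\log n)$ such steps in all. In polymatrix games the evaluation does not enumerate outcomes, so the running time is polynomial in the number of players as well.

Write $\avg$ for the average over all rounds $t$ and candidates $p=p_t^k$, and set $\Lambda=16+4\sqrt{2\ln(2/\delta)}$.

\begin{lemma}\label{lem:match}
With probability at least $1-\delta$, $\ \norm{\avg\,\psi(p)(\sigma_t-p)}\le N\Lambda/\sqrt T$.
\end{lemma}

\subsection{Behavior Transfer}

The event in Lemma~\ref{lem:match} does not mention the utility. Like the strong rationality of~\cite{waugh}, its consequences therefore hold for many utilities at once. The first needs neither monotonicity nor conditioning.

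\begin{theorem}\label{thm:dem}
With probability at least $1-\delta$, the candidates of Algorithm~\ref{alg} satisfy, for every utility $w$,
\[
\avg\,\Dem_t(p)\le5N^2\sqrt{n\Lambda\big(\bar\mu+\Lambda/\sqrt T\big)},\qquad\text{where }\bar\mu=\frac1T\sum_t\Minty_t(\sigma_t).
\]
\end{theorem}

Thus, when the true behavior has small Minty gap, the players gain little by leaving a typical candidate for any action that has substantial probability \emph{in that same game}. The absolute values in $\Dem$ rule out cancellation between games. Combining this with Lemmas~\ref{lem:sep} and~\ref{lem:local} gives our main result.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the following holds for every utility $w$ under which $\Gamma_1,\dots,\Gamma_T$ are monotone. Let $\kappa_t$ and $p_t^*$ be the condition number and equilibrium of $\Gamma_t$ under $w$. Then
\[
\frac1T\sum_{t:\,\kappa_t<\infty}\frac{\norm{\hat\sigma_t-p_t^*}_1}{\kappa_t^2}\le33N^2\sqrt{n\Lambda\big(\bar\varepsilon+\Lambda/\sqrt T\big)},\qquad\text{where }\bar\varepsilon=\frac1T\sum_t\Regret_t(\sigma_t).
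\]
\end{theorem}

The algorithm is not told the condition numbers, and badly conditioned games do not spoil the bound for the others.

Distance to equilibrium controls both measures of quality used in~\cite{waugh}. For regret, \eqref{eq:lip} gives $\Regret(\hat\sigma)\le(2N+1)\norm{\hat\sigma-p^*}_1$. For log loss, recall that $\hat\sigma_b\ge\alpha/n$ and that $x\ln(x/y)\le(x-y)(1+\ln(1/y))$ when $y\le x\le1$. The excess log loss on the players' individual actions is therefore at most $(1+\ln(n\sqrt T))\norm{\hat\sigma-\sigma}_1$.

\section{Sample Complexity}

From here on, the players are in exact equilibrium under a fixed \textbf{true utility} $w^*$. The \textbf{error} of a learner is $\E\,\frac1T\sum_t\norm{\hat\sigma_t-\sigma_t}_1$.

\begin{corollary}\label{cor}
If all games are monotone under $w^*$ and $\Pr[\kappa_t>\kappa]\le\beta$ for each $t$, then Algorithm~\ref{alg} has error $O(\kappa^2N^2\sqrt n\,T^{-1/4})+2N\beta$.
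\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\bar\varepsilon=0$ and integrate over $\delta$. Each round with $\kappa_t>\kappa$ costs at most $2N$.
\end{proof}

If the pairs $(\Gamma_t,a_t)$ are independent and identically distributed, then running the inner loop with a uniformly chosen $\Theta_{t-1}$ has this same error on a fresh game. The error then tends to zero for \emph{every} distribution over constant-sum polymatrix games of bounded size with unique equilibria.

For zero-sum games, a small random perturbation removes the conditioning assumption. Let $V=\R^K$, $\norm{w^*}=1$ and $0<\tau\le1$. In a \textbf{$\tau$-smoothed zero-sum game}, an adversary picks outcome features $\bar u(a)$ of norm at most one, and nature adds independent noise $\mathcal N(0,\tau^2I_K)$ to each. The results are divided by $Z$, the larger of one and their maximum norm. The first player receives these features and the second their negatives.

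\begin{theorem}\label{thm:smooth}
On any adaptively chosen sequence of $\tau$-smoothed zero-sum games, Algorithm~\ref{alg} reaches error $\epsilon$ with a number of games and a running time polynomial in $n$, $K$, $1/\tau$ and $1/\epsilon$.
\end{theorem}

That smoothed zero-sum games are well conditioned is due to Anagnostides and Sandholm~\cite{anagnostides}, in the framework of Spielman and Teng~\cite{spielman}. The Appendix includes a direct proof of the tail bound that we need.

The exponent in Corollary~\ref{cor} cannot be improved, even with unlimited computation.

\begin{theorem}\label{thm:lower}
For every $T$ there is a sequence of $2\times2$ zero-sum games, with $\lceil\sqrt T\rceil+1$ features, on which every learner has error at least $T^{-1/4}/10$ for some true utility under which all $\kappa_t\le4$.
\end{theorem}

That example uses many features. If the dimension is fixed and a bound on the condition number is known, a Newton update gives the parametric rate up to a logarithm, whatever the number of actions.

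\begin{theorem}\label{thm:fast}
Let $V=\R^K$, and suppose all games are monotone under $w^*$ with $\kappa_t\le\kappa$. Given $\kappa$, a polynomial-time variant of Algorithm~\ref{alg} achieves
\[
\E\sum_{t=1}^T\norm{\hat\sigma_t-\sigma_t}_1^2\le\poly(N,\kappa)\,K^2\ln(T+1).
\]
\end{theorem}

\section{Computational Complexity}

Neither hypothesis of Corollary~\ref{cor} can simply be removed. We use the \textbf{learning with errors} (LWE) assumption~\cite{regev}. It concerns a modulus $8\le Q\le\poly(d)$ and integer noise $e$ with $|e|\le Q/16$ except with negligible probability. For a uniform secret $s\in\mathbb Z_Q^d$ and uniform $x\in\mathbb Z_Q^d$, it states that no polynomial-time algorithm distinguishes polynomially many samples $(x,\,x\cdot s+e\bmod Q)$ from uniform ones. Learners in this section read their inputs to polynomially many bits.

\begin{theorem}\label{thm:hard}
Assume LWE. Even for independent, identically distributed games played in exact equilibrium, no learner guarantees $\E\,\frac1T\sum_t\Regret_t(\hat\sigma_t)\le\epsilon$ under $w^*$
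\begin{enumerate}
\item[(a)] on $\tau$-smoothed zero-sum games, with $T$ and running time $\poly(n,K,1/\epsilon,\log(1/\tau))$; or
\item[(b)] on two-player general-sum games of condition number at most $\kappa$, with $T$ and running time $\poly(n,K,1/\epsilon,\kappa)$.
\end{enumerate}
\end{theorem}

Smoothed games have condition number polynomial in $1/\tau$ with high probability, so (a) also shows that $\kappa$ cannot be replaced by $\log\kappa$ in Corollary~\ref{cor}. The proof expresses decryption by quadratic inequalities in the secret, an idea of Klivans and Sherstov~\cite{klivans}.

\section{Conclusion}

Matching features suffices to imitate one agent. We have shown that in well-conditioned monotone games, matching lookahead features and a coverage statistic as well suffices to predict mixed equilibria of unseen games. It takes polynomial time and one play of each game.

Two questions remain open. First, we have not determined the best dependence on $\kappa$, $N$ and $n$, nor whether $K^2$ in Theorem~\ref{thm:fast} can be reduced to $K$ efficiently. Second, we observe a complete action for every player. A play of an extensive-form game reveals only one path through the tree, and our statistics cannot be computed directly from it.

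\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:look}}
\begin{proof}
The velocity $v$ sums to zero on each $A_i$, and $|v_b|\le2p_b$. Hence $p+\eta v\in P$ for $0\le\eta\le1/2$. Also $U(p)\cdot v=W(p)$, and $\norm v_1^2\le NW(p)$ by Cauchy--Schwarz. By the definition of the Minty gap,
\[
f(\eta)=U(p+\eta v)\cdot(\sigma-p-\eta v)+\Minty(\sigma)\ge0
\]
on $[0,1/2]$. Its derivatives satisfy
\begin{align*}
f'(0)&=\dot U(p)\cdot(\sigma-p)-W(p),\\
f''(\eta)&=\partial_v^2U\cdot(\sigma-p-\eta v)-2\,\partial_vU\cdot v\le(2N+2)\norm v_1^2\le4N^2W(p).
\end{align*}
Taylor's theorem at $\eta=1/(4N^2)$ gives $0\le f(0)+\eta\,\dot U(p)\cdot(\sigma-p)-\eta W(p)/2$. Multiplying by $2/\eta$ proves the claim.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sep}}
\begin{proof}
Fix $b\in A_i$ and let $\lambda=1/(4\kappa)$. By Kakutani's theorem, there is a profile $y$ in which player $i$ mixes $b$, with weight $\lambda$, and a best response to $y$, with weight $1-\lambda$, while all other players best respond to $y$. By~\eqref{eq:lip},
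\[
\Regret(y)=\lambda\Big(\max_{c\in A_i}U_c(y)-U_b(y)\Big)\le\lambda\big(s_b+2\norm{y-p^*}_1\big).
\]
So $\norm{y-p^*}_1\le s_b/4+\norm{y-p^*}_1/2$, that is, $\norm{y-p^*}_1\le s_b/2$. Since $y_b\ge\lambda$ and $y_b-p^*_b\le\norm{y-p^*}_1/2$, we obtain $4p^*_b+s_b\ge1/\kappa$. Finally, $s_b=0$ on $S$ and $p_b^*=0$ off $S$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Write $\varphi=\varphi(p)$ and $\rho=\rho(p)$. Let $\theta=1/(4N\kappa)$ and $y=p^*+\theta(p-p^*)$. Each payoff at $y$ is within $2N\theta=1/(2\kappa)$ of its value at $p^*$. By Lemma~\ref{lem:sep}, every player has a best response to $y$ in $S$. So for some $q\in F$,
\[
\Regret(y)=U(y)\cdot(q-p^*)+U(y)\cdot(p^*-y).
\]
Since $y-p=(1-\theta)(p^*-p)$, monotonicity gives $U(y)\cdot(p^*-p)\le\varphi$. The second term is therefore at most $\theta\varphi\le\theta\rho$.

For the first term, take $0<\eta\le1-\theta$ and set
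\[
y'=y+\eta(q-p^*)=(1-\theta-\eta)p^*+\theta p+\eta q\in P.
\]
Monotonicity against $p^*$ and against $p$ gives
\begin{align*}
U(y')\cdot(y'-p^*)&\le U(p^*)\cdot(y'-p^*)\le0,\\
U(y')\cdot(y'-p)&\le U(p)\cdot(y'-p)\le\varphi+\eta\rho .
\end{align*}
Adding these with weights $1-\theta$ and $\theta$ yields $\eta\,U(y')\cdot(q-p^*)\le\theta(\varphi+\eta\rho)$. By~\eqref{eq:lip}, $U(y)\cdot(q-p^*)$ differs from $U(y')\cdot(q-p^*)$ by at most $4N^2\eta$. Hence
\[
\Regret(y)\le2\theta\rho+\theta\varphi/\eta+4N^2\eta .
\]
Take $\eta=\sqrt{\theta\varphi}/(2N)$, which is at most $1/2$ because $\varphi\le2N$. If $\varphi=0$, let $\eta\to0$ instead. This gives $\Regret(y)\le2\theta\rho+4N\sqrt{\theta\varphi}$. The claim follows from $\theta\norm{p-p^*}_1=\norm{y-p^*}_1\le\kappa\Regret(y)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:match}}
\begin{proof}
On any $m$ gain vectors with entries in $[-2,2]$, exponential weights over at most $n$ actions has regret at most $\ln n/\nu+2\nu m=\sqrt{8m\ln n}$~\cite[Theorem 2.2]{cesa}. Summing over players, for every $a\in P_t$,
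\begin{equation}\label{eq:hedge}
\frac1m\sum_kG^k\cdot(a-q^k)\le N\sqrt{8\ln n/m}.
\end{equation}
The right side is at most $3N\alpha$, and replacing $q^k$ by $p_t^k$ adds at most $4N\alpha$. So $\inner{\Theta_{t-1}}{g_t}\le7N\alpha\norm{\Theta_{t-1}}$. Since $\norm{g_t}\le4N$,
\[
\norm{\Theta_t}^2\le\norm{\Theta_{t-1}}^2+14N\alpha\norm{\Theta_{t-1}}+16N^2 .
\]
Thus $R=\max_t\norm{\Theta_t}$ satisfies $R^2\le14N\sqrt T\,R+16N^2T$, which gives $R\le16N\sqrt T$.

The difference between $\Theta_T$ and $T\avg\psi(p)(\sigma_t-p)$ is the sum of the martingale differences $\frac1m\sum_k\psi(p_t^k)(a_t-\sigma_t)$, each of norm at most $4N$. In a Hilbert space, a sum of $T$ martingale differences of norm at most $c$ has norm exceeding $c\sqrt{2T\ln(2/\delta)}$ with probability at most $\delta$~\cite[Theorem 3.5]{pinelis}. The triangle inequality finishes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dem}}
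\begin{proof}
Work on the event of Lemma~\ref{lem:match}, and let $\gamma=\Lambda/\sqrt T$. Taking inner products with $(1,0,0)$, $(0,w,0)$ and $(0,0,w\otimes w)$ gives
\begin{equation}\label{eq:three}
\avg\chi\le n+nN\Lambda,\qquad \avg\,U\cdot(\sigma_t-p)\le N\gamma,\qquad \avg\,\dot U\cdot(\sigma_t-p)\le2N^2\gamma .
\end{equation}
By Lemma~\ref{lem:look}, $\avg W\le8N^2(N\gamma+\bar\mu)+4N^2\gamma\le12N^3(\gamma+\bar\mu)$. By~\eqref{eq:cs} and Cauchy--Schwarz,
\[
\avg\Dem\le\sqrt{\avg\chi\cdot\avg W}\le\sqrt{24\,nN^4\Lambda(\gamma+\bar\mu)} .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Consider one round and drop its index. Let $\varepsilon=\Regret(\sigma)$ and $f(p)=U(p)\cdot(\sigma-p)+2\varepsilon$. By monotonicity $f(p)\ge\varepsilon\ge0$, whether or not $\kappa$ is finite. We claim that if $\kappa<\infty$, then for every $p$,
\begin{equation}\label{eq:round}
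\norm{p-p^*}_1\le\kappa^2\Big(6\Dem(p)+8N^{3/2}\sqrt{f(p)}\Big).
\end{equation}
If $\varepsilon>1/(4\kappa^2)$, the right side exceeds $2N$ and there is nothing to prove. Otherwise $\norm{\sigma-p^*}_1\le\kappa\varepsilon\le1/(4\kappa)$, so each coordinate of $\sigma$ is within $1/(8\kappa)$ of that of $p^*$. By Lemma~\ref{lem:sep}, $\sigma_b\ge1/(8\kappa)$ on $S$. Hence
\[
\rho(p)\le\sum_{b\in S}|r_b(p)|\le\sqrt{8\kappa}\,\Dem(p),\qquad
\varphi(p)\le U(p)\cdot(\sigma-p)+\kappa\varepsilon\le\kappa f(p),
\]
and Lemma~\ref{lem:local} gives~\eqref{eq:round}.

Now work on the event of Lemma~\ref{lem:match}. We have $\bar\mu\le\bar\varepsilon$, and~\eqref{eq:three} gives $\avg f\le N\gamma+2\bar\varepsilon$. Divide~\eqref{eq:round} by $\kappa^2$ and average, adding the nonnegative right-hand terms of the rounds with $\kappa_t=\infty$. By convexity of the norm and concavity of the square root, the quantity in the theorem is at most
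\[
30N^2\sqrt{n\Lambda(\gamma+\bar\varepsilon)}+8N^2\sqrt{2(\gamma+\bar\varepsilon)} .
\]
The stated bound follows because $\Lambda\ge16$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:smooth}}
We first bound the tail of the condition number.

\begin{lemma}\label{lem:tail}
Let $M$ be the payoff matrix of a zero-sum game with at most $n$ actions in total. Suppose its entries are independent Gaussians with means in $[-1,1]$ and variance $\tau^2\le1$. For $L\ge1$ and $0<\delta<1$, the probability that all entries lie in $[-L,L]$ and the condition number exceeds $96Ln^6/(\delta\tau)^2$ is at most $\delta$.
\end{lemma}

\begin{proof}
The row player maximizes. Let $f(y)=\max_b(My)_b$, with minimum $f^*$. Put
\[
\eta=\frac{\delta\tau}{6n^2},\qquad r=\frac{\eta}{2L},\qquad\zeta=\frac{\delta\tau r^2}{8n^4}.
\]
Call the mean of a row or column its \emph{shift}. Given the other entries, and the deviations of that row or column from its mean, the shift has density at most $n/\tau$. We bound three kinds of bad event. Each argument applies to both players.

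\emph{Distant near-optimal strategies.} As a function of the shift $c$ of column $j$, the value $g(c)$ of the game is concave with slopes in $[0,1]$. So $\Delta(c)=2g(c)-g(c+h)-g(c-h)$ is nonnegative and has integral at most $h^2$. Take $h=2\zeta n/r$. Suppose $y^*$ is optimal, $f(y)\le f^*+\zeta$ and $|y_j-y^*_j|\ge r/n$. Play the strategy with the smaller $j$th coordinate at $c+h$, and the other at $c-h$. This shows $\Delta(c)\ge hr/n-\zeta=\zeta$, which has probability at most $nh^2/(\tau\zeta)$ by Markov's inequality. Summed over all actions, this is at most $4\zeta n^4/(\tau r^2)=\delta/2$. The same estimate, with $\zeta\to0$ for each $r>0$, shows that the optimal strategies $x^*,y^*$ are almost surely unique.

\emph{Small positive slacks.} If row $b$ has positive slack, then by convexity $y^*$ is also the unique optimal strategy of the game without row $b$. That strategy does not depend on the shift of row $b$. So the slack lies in $(0,\eta)$ only for shifts in an interval of length $\eta$, which has probability at most $\eta n/\tau$.

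\emph{Small positive probabilities.} Form $M'$ by replacing each row $M_c$ with $(1-\eta)M_c+\eta M_b$. This map is linear and invertible, so $M'$ also has unique optimal strategies almost surely. The game $M'$ is the game $M$ with the row player forced to put weight at least $\eta$ on $b$. If $x_b^*(M)<\eta$, then by concavity this constraint binds, so $x_b^*(M')=0$. Hence
\[
\Pr[0<x_b^*(M)<\eta]\le\Pr[x_b^*(M')=0]-\Pr[x_b^*(M)=0].
\]
Given row $b$, the relative entropy of an entry $M'_{cj}$ with respect to $M_{cj}$, for $c\ne b$, is at most $\eta^2(M_{bj}-\E M_{cj})^2/(2\tau^2)+2\eta^2$. Its expectation is at most $5\eta^2/\tau^2$. By Pinsker's inequality, the displayed difference is at most $2\eta n/\tau$.

Over all actions, the last two kinds have probability at most $3\eta n^2/\tau=\delta/2$. Suppose that no bad event occurs and that all entries lie in $[-L,L]$. For a strategy $y\ne y^*$, let $y'=y^*+r(y-y^*)/\norm{y-y^*}_1$. This is a strategy, since the positive coordinates of $y^*$ are at least $\eta$. Some coordinate of $y'-y^*$ has size at least $r/n$, so $f(y')>f^*+\zeta$. Between $y^*$ and $y'$ each row's payoff moves by at most $\eta/2$, so the maximum is attained by rows with zero slack. Thus $f$ is affine on this segment, and by convexity it grows at least as fast beyond it. We conclude that $f(y)-f^*\ge(\zeta/r)\norm{y-y^*}_1$. Adding the same bound for the row player gives $\kappa\le r/\zeta=96Ln^6/(\delta\tau)^2$.
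\end{proof}

\begin{proof}[Proof of the theorem]
Let $\delta=\epsilon/16$ and $L=(1+n\sqrt K)/\delta$. Since $\E Z\le1+n\sqrt K$, we have $Z\le L$ except with probability $\delta$. Before division by $Z$, and given the past, the payoff matrix under $w^*$ is as in Lemma~\ref{lem:tail}, with entries at most $Z$ in absolute value. The division multiplies the condition number by at most $Z$. So Corollary~\ref{cor} applies with $N=2$, $\beta=2\delta$ and $\kappa=96L^2n^6/(\delta\tau)^2$. Its second term is $\epsilon/2$, and so is its first for some $T=O(\kappa^8n^2/\epsilon^4)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $K=\lceil\sqrt T\rceil$, and let $f_0,\dots,f_K$ be an orthonormal basis of $V$. In game $k\in\{1,\dots,K\}$ the players choose $x,y\in\{\pm1\}$, and the first has features $(xy\,f_0+\ind[x=1]f_k)/\sqrt2$. The games are presented cyclically, so each occurs at most $K$ times. Draw uniform signs $s_k$, and let $w^*=(f_0+\sum_ks_kf_k/\sqrt K)/\sqrt2$.

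In terms of the means $X$ and $Y$ of the two actions, the payoff in game $k$ is $X(Y-Y^*)/2$ plus a constant, where $Y^*=-s_k/(2\sqrt K)$. The equilibrium is $(0,Y^*)$, and the regret is at least $(|X|+|Y-Y^*|)/4=\norm{p-p^*}_1/4$. So $\kappa\le4$.

Let the players randomize independently. Only the second player's actions in game $k$ carry information about $s_k$, and each contributes relative entropy at most $1/K$. By Pinsker's inequality, the two laws of the data are within $1/\sqrt2$ in total variation. The two equilibria are $1/\sqrt K$ apart in $\ell_1$. The expected error in every round is therefore at least $(1-1/\sqrt2)/(2\sqrt K)\ge T^{-1/4}/10$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:fast}}
\begin{proof}
Set $\alpha=0$ and $m=\lceil8N^2T^2\ln n\rceil$. Replace the first coordinate of $\psi_b(p)$ by $h_b(p)=\ind[p_b<1/(8\kappa)]$. Update $\Theta$ by the online Newton step~\cite{hazan}: with $H_t=I+2\beta\sum_{j\le t}g_jg_j^\top$, let $\Theta_t$ be the projection of $\Theta_{t-1}+H_t^{-1}g_t$ onto the unit ball, in the norm of $H_t$. We choose $\beta$ below. For $\norm{\Theta^*}\le1$, the projection gives
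\[
2\inner{g_t}{\Theta^*-\Theta_{t-1}}\le\norm{\Theta_{t-1}-\Theta^*}_{H_t}^2-\norm{\Theta_t-\Theta^*}_{H_t}^2+g_t^\top H_t^{-1}g_t .
\]
The last term is at most $\ln(\det H_t/\det H_{t-1})/(2\beta)$. Put $X_t=\inner{g_t}{\Theta^*}$ and $Y_t=-\inner{g_t}{\Theta_{t-1}}$. Summing over $t$,
\begin{equation}\label{eq:ons}
\sum_t(X_t+Y_t)\le\frac12+\beta\sum_t(X_t+Y_t)^2+\frac{1+K+K^2}{4\beta}\ln(1+32\beta N^2T).
\end{equation}

We now choose $\Theta^*$. In a given game, let $J(p)=1$ if $h_b(p)=1$ for some $b\in S$, and $J(p)=0$ otherwise. Define
\[
\mathcal E(p)=\frac{J(p)}{8\kappa}+\varphi(p)+W(p),\qquad\Psi=h+(\kappa+8N^2+1)U+2\dot U .
\]
Then $\Psi_b=B\inner{\Theta^*}{\psi_b}$, where $B=15\kappa N^2$ and $\Theta^*$ is a point of the unit ball that is the same in every game. We need three facts.

First, $\Psi(p)\cdot(p^*-p)\ge\mathcal E(p)$. By monotonicity and Lemma~\ref{lem:sep}, $\varphi\ge\sum_bp_bs_b\ge\sum_{b\notin S}p_b/\kappa$. The same lemma then gives $h\cdot(p^*-p)\ge J/(8\kappa)-\kappa\varphi$. Now add Lemma~\ref{lem:look} with $\sigma=p^*$.

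Second, $\norm{p-p^*}_1^2\le128(N\kappa)^3\mathcal E(p)$. If $J=1$, this holds because the left side is at most $4N^2$. If $J=0$, then $\rho\le\sqrt{8\kappa NW}$, and Lemma~\ref{lem:local} applies.

Third, $|\Psi(p)\cdot(a-p)|\le c\sqrt{\mathcal E(p)}$ for all $a\in F$, with $c=\poly(N,\kappa)$. This follows from the second fact and the bounds
\begin{gather*}
|h\cdot(a-p)|\le NJ+\norm{p-p^*}_1,\qquad|\dot U\cdot(a-p)|\le2N\sqrt{NW},\\
|U\cdot(a-p)|\le(2N+1)\norm{p-p^*}_1 .
\end{gather*}
The last of these uses $U(p^*)\cdot(a-p^*)=0$.

Let $\mathcal E_t$ be the average of $\mathcal E$ over the candidates of round $t$. The outcome $a_t$ has mean $p_t^*$, and so lies in $F$ almost surely. Given the past and $\Gamma_t$, we therefore have $\E X_t\ge\mathcal E_t/B$ and $X_t^2\le c^2\mathcal E_t/B^2$. By~\eqref{eq:hedge}, $-1/T\le Y_t\le4N$. Take $\beta=\min\{1/(8N),B/(4c^2)\}$. Then $\E[X_t-2\beta X_t^2]\ge\E\,\mathcal E_t/(2B)$ and $Y_t-2\beta Y_t^2\ge-2/T$. Using $(X_t+Y_t)^2\le2X_t^2+2Y_t^2$ in~\eqref{eq:ons} gives $\E\sum_t\mathcal E_t\le\poly(N,\kappa)K^2\ln(T+1)$. The second fact and convexity finish the proof.
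\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
Each game is built from a fresh LWE sample $(x,y_0)$ and a uniform bit $j^*$. Put $y=y_0+j^*\lfloor Q/2\rfloor\bmod Q$. Represent residues in $\{0,\dots,Q-1\}$, and let $\xi=y-x\cdot s$ over the integers. We condition on $|e|\le Q/16$, which changes probabilities negligibly.

An \emph{objection} to a bit $j$ is an integer $o\equiv(1-j)\lfloor Q/2\rfloor\pmod Q$ with $|o|\le2dQ^2$. Its \emph{merit} is
\[
h_o=\gamma\big((Q/4)^2-(\xi-o)^2\big)\in[-\tfrac12,\tfrac12],\qquad\text{where }\gamma=1/(18d^2Q^4).
\]
Every objection to $j^*$ has $|\xi-o|\ge3Q/8$, and hence merit at most $-\gamma$. The objection $\xi-e$ to $1-j^*$ has merit at least $\gamma$. Merits and constants are linear in $(1,s)\otimes(1,s)$, with polynomially bounded coefficients computable from $(x,y)$. Let $w^*$ be this vector, normalized. Up to a common inverse-polynomial scale, which we ignore, the games below are then vector-valued games with $n,K=\poly(d)$. In both, the first player chooses a bit. Let $\omega$ be the probability that it chooses $1-j^*$.

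(a) The second player passes, for payoff zero, or pays a fee $2^{-d}$ to raise an objection. If the objection is to the bit chosen, it also receives the merit. The game is zero-sum. If the second player objects with probability $\omega'$, then deviating to $j^*$ and to the best objection or to passing shows that
\[
\Regret\ge\max\{0,\gamma\omega-2^{-d}\}+2^{-d}\omega' .
\]
Now smooth the features with $\tau=4^{-d}$. Except with negligible probability, $Z\le2$ and the payoffs before division move by at most $4^{-d}\poly(d)$. The displayed bound then shows that every equilibrium of the smoothed game plays $(j^*,\text{pass})$, except with negligible probability. It also shows that any profile has $\omega\le(2/\gamma)\Regret+o(1)$ in the smoothed game.

(b) The second player names a bit $j$, and either accepts it or raises an objection to it. It receives $1$ if the first player chose $j$, plus the merit of its objection, if any. Accepting $j$ \emph{endorses} $j$, and objecting to $j$ endorses $1-j$. The first player receives $1$ if its bit is endorsed, and $0$ otherwise. The outcome $p^*=(j^*,\text{accept }j^*)$ is an equilibrium.

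Consider a profile $p$ with regret $\varepsilon\le\gamma/4$. Every action that endorses $1-j^*$ is dominated with margin $\gamma$, so these actions have total probability at most $1/4$. The first player then prefers $j^*$ by at least $1/2$, and so $\omega\le2\varepsilon\le1/8$. Accepting $j^*$ now beats every other action by at least $\gamma$. Hence $\norm{p-p^*}_1\le4\varepsilon+2\varepsilon/\gamma$. If instead $\varepsilon>\gamma/4$, then $\norm{p-p^*}_1\le4\le16\varepsilon/\gamma$. So $\kappa\le16/\gamma$, and $\omega\le(8/\gamma)\Regret$.

In either case, a distinguisher can simulate the games and the demonstrations, up to negligible error, without knowing $s$. It runs the supposed learner with $\epsilon=\gamma/32$, picks a random round, and guesses that round's bit by sampling from the prediction. On LWE samples it is right with probability at least $3/4-o(1)$. On uniform samples the bit is independent of everything the learner has seen, so it is right with probability $1/2$. This contradicts the assumption.
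\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abbeel} P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. \emph{ICML}, 2004.

\bibitem{npl} V. Aguirregabiria and P. Mira. Sequential estimation of dynamic discrete games. \emph{Econometrica} 75, 2007.

\bibitem{alanqary} A. Alanqary, Z. Baba, M. Wu and A. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.

\bibitem{anagnostides} I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636, 2024.

\bibitem{aswani} A. Aswani, Z.-J. Shen and A. Siddiq. Inverse optimization with noisy data. \emph{Operations Research} 66, 2018.

\bibitem{balduzzi} D. Balduzzi, S. Racani\`ere, J. Martens, J. Foerster, K. Tuyls and T. Graepel. The mechanics of $n$-player differentiable games. \emph{ICML}, 2018.

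\bibitem{barbara} A. Barbara, R. Poiani, M. Bernasconi and A. Celli. Optimal rates for feasible payoff set estimation in games. \emph{ICML}, 2026. arXiv:2602.04397.

\bibitem{bemporad} A. Bemporad and T. Tatarenko. Learning parametric monotone games. arXiv:2609.02494, 2026.

\bibitem{bertsimas} D. Bertsimas, V. Gupta and I. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. \emph{Mathematical Programming} 153, 2015.

\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6, 1956.

\bibitem{cesa} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{farina} G. Farina and J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

\bibitem{feik} A. Feik, P. Pinson and D. Paccagnan. Suboptimality loss for inverse learning from imperfect equilibria. arXiv:2609.23200, 2026.

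\bibitem{ferris} M. Ferris and O. Mangasarian. Minimum principle sufficiency. \emph{Mathematical Programming} 57, 1992.

\bibitem{hazan} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69, 2007.

\bibitem{hofbauer} J. Hofbauer and W. Sandholm. Stable games and their dynamics. \emph{Journal of Economic Theory} 144, 2009.

\bibitem{joshi} N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

\bibitem{kakade} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}, 2011.

\bibitem{klivans} A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{Journal of Computer and System Sciences} 75, 2009.

\bibitem{korpelevich} G. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody} 12, 1976.

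\bibitem{kuleshov} V. Kuleshov and O. Schrijvers. Inverse game theory: learning utilities in succinct games. \emph{WINE}, 2015.

\bibitem{liao} J. Liao, Z. Zhu, E. Fang, Z. Yang and V. Tarokh. Decoding rewards in competitive games: inverse game theory with entropy regularization. arXiv:2601.12707, 2026.

\bibitem{ling} C. K. Ling, F. Fang and J. Z. Kolter. What game are we playing? End-to-end learning in normal and extensive form games. \emph{IJCAI}, 2018.

\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22, 1994.

\bibitem{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM} 56, 2009.

\bibitem{spielman} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM} 51, 2004.

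\bibitem{syed} U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. \emph{NIPS}, 2007.

\bibitem{tang} J. Tang, G. Swamy, F. Fang and Z. S. Wu. Multi-agent imitation learning: value is easy, regret is hard. arXiv:2406.04219, 2024.

\bibitem{tseng} P. Tseng. On linear convergence of iterative methods for the variational inequality problem. \emph{Journal of Computational and Applied Mathematics} 60, 1995.

\bibitem{vovk} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.

\bibitem{waugh} K. Waugh, B. Ziebart and J. A. Bagnell. Computational rationalization: the inverse equilibrium problem. arXiv:1308.3506, 2013.

\end{thebibliography}

\end{document}
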